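\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\ELp}{\ensuremath{\mathcal{EL}^+}\xspace}
\newcommand{\NP}{\textsc{NP}\xspace}
\newcommand{\NExp}{\textsc{NExpTime}\xspace}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Emc}{\mathcal{E}}
\newcommand{\sub}{\sqsubseteq_{\Omc}}
\newcommand{\nsub}{\not\sqsubseteq_{\Omc}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Pt}{\mathsf{Pt}}
\newcommand{\lk}{\mathsf{lk}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\lev}{\mathsf{lev}}
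\newcommand{\pre}[1]{\langle #1\rangle}

\title{Unification in \EL with Role Chains is \NExp-Complete,\\
but Dismatching is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unification in the description logic \EL is used to find concept terms that
are meant to say the same thing. Dismatching adds negative constraints with one
ground side in order to exclude unintended unifiers. Without an ontology, both
problems are \NP-complete. We study them with respect to ground
\ELp-ontologies, which consist of general concept inclusions and role
inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$ with $n\ge1$. We show that
unification is \NExp-complete, with no restriction on cycles in either kind of
axiom. This remains true in the presence of dissubsumptions with a ground
left-hand side. In contrast, a single dissubsumption with a ground right-hand
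side makes the problem undecidable, already for one variable and a fixed set of
role inclusions. Dismatching becomes decidable if the role inclusions generate
regular languages for which automata are given, which covers the role chains
admitted in OWL\,2\,EL.
\end{abstract}

\section{Introduction}

Description logics describe the notions of an application domain by concept
terms, and relate them to each other by the axioms of an ontology. The logic
\EL builds its terms from conjunction, existential restriction, and the top
concept. Its extension \ELp admits two kinds of axioms: general concept
inclusions $C\sqsubseteq D$, and role inclusions
$r_1\circ\dots\circ r_n\sqsubseteq r$, also known as role chain axioms.
Subsumption in \ELp is polynomial~\cite{BBL05}, and both kinds of axioms belong
to the profile OWL\,2\,EL. Medical ontologies use role chains to pass a
property along another relation, as in
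\begin{equation}\label{eq:ri}
\mathsf{finding\_site}\circ\mathsf{part\_of}\sqsubseteq\mathsf{finding\_site}.
\end{equation}

Unification~\cite{BN01} treats some concept names as variables, and looks for
definitions of them that make given equivalences or subsumptions true. Suppose
that a developer has introduced the name $\mathsf{Cranial\_site}$ without
defining it, and expects that
\begin{equation}\label{eq:pos}
\mathsf{Injury}\sqcap\exists\mathsf{finding\_site}.\mathsf{Cranial\_site}
\sqsubseteq^?
\mathsf{Injury}\sqcap\exists\mathsf{finding\_site}.\mathsf{Head}.
\end{equation}
Without an ontology, every unifier turns a cranial site into a kind of head.
This can be forbidden by the negative constraint
\begin{equation}\label{eq:neg}
\mathsf{Cranial\_site}\not\sqsubseteq^?\mathsf{Head}.
\end{equation}
In the presence of~\eqref{eq:ri}, both constraints are solved by the sensible
definition $\exists\mathsf{part\_of}.\mathsf{Head}$. Note that this term occurs
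neither in the constraints nor in the ontology.

Baader and Morawska~\cite{BM10} proved that unification in \EL is
\NP-complete. Baader, Borgwardt, and Morawska~\cite{BBM16} extended this to
\emph{dismatching}, where negative constraints are allowed if, like
\eqref{eq:neg}, they have one side without variables. The same authors showed
that unification stays in \NP with respect to concept inclusions, role
hierarchies, and transitive roles, provided that the ontology is
\emph{cycle-restricted}, i.e., entails no subsumption
$C\sqsubseteq\exists r_1.\cdots\exists r_n.C$ with
$n\ge1$~\cite{BBM12a,BBM12b}. All these results rest on \emph{locality}: a
solution can be assembled from polynomially many atoms. Role chains destroy
locality. They can force exponentially many new atoms into a solution, and even
infinitely many, in which case there is no solution.

In this paper, we determine what happens to unification and dismatching for
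arbitrary \ELp-ontologies. As in the cited work, ontologies are ground and
solutions are finite concept terms. Role chains have length at least one. Our
results are as follows.
\begin{enumerate}
\item Unification is decidable and \NExp-complete. The upper bound needs no
assumption on cycles among concept inclusions or role inclusions. The lower
bound uses cyclic concept inclusions, but only acyclic role inclusions
(Theorem~\ref{thm:unif}).
\item The complexity does not change if dissubsumptions with a ground left-hand
side are added (Theorem~\ref{thm:left}).
\item Dismatching is decidable, for arbitrary concept inclusions, if the role
inclusions are regular and automata for them are given
(Theorem~\ref{thm:regular}).
\item Dismatching is undecidable in general, even for a fixed set of role
inclusions, no concept inclusions, one variable, one subsumption, and one
dissubsumption with a ground right-hand side (Theorem~\ref{thm:undec}).
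\end{enumerate}
Thus the two kinds of negative constraints that were handled together
in~\cite{BBM16} lie on opposite sides of the border of decidability.

Most of the work goes into the upper bound, which has to control two sources of
infinity. First, a requirement $X\sqsubseteq\exists r_1.\cdots\exists r_n.Y$ is
passed from one variable to another, and role chains rewrite the word
$r_1\cdots r_n$ on the way. We describe this process by an alternating pushdown
system whose stack has to stay bounded. Second, the resulting requirements may
be cyclic. A finite term can then satisfy them only by eventually handing over
to the cycles of the ontology. We characterize when this is possible, using
marker arguments from symbolic dynamics.

Section~\ref{sec:sub} collects facts about subsumption, and
Section~\ref{sec:problems} defines the problems.
Section~\ref{sec:cyclic} treats cyclic requirements, and
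Section~\ref{sec:procedure} contains the decision procedure. The lower bound is
shown in Section~\ref{sec:hard}, and dismatching is the subject of
Section~\ref{sec:dismatching}. Related work and open questions follow in
Sections~\ref{sec:related} and~\ref{sec:conclusions}.

\section{Subsumption in \ELp}\label{sec:sub}

We work over a finite signature of role names and concept names. The concept
names are divided into \emph{constants} and \emph{variables}. \emph{Concept
terms} are built from concept names and $\top$ by $C\sqcap D$ and
$\exists r.C$. A term is \emph{ground} if it has no variables. Every term is a
possibly empty conjunction of concept names and existential restrictions, its
\emph{top-level atoms}. Its \emph{role depth} is the nesting depth of its
existential restrictions. For a word $w=r_1\cdots r_n$ of role names, we write
$\exists w.C$ for $\exists r_1.\cdots\exists r_n.C$; in particular,
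$\exists\varepsilon.C=C$.

An interpretation $\Imc$ assigns subsets of a nonempty domain to concept names
and binary relations to role names. It interprets $\top$ as the domain,
$\sqcap$ as intersection, and $\exists r.C$ as the set of elements with an
$r^\Imc$-successor in $C^\Imc$. Relations are composed from left to right, and
$w^\Imc:=r_1^\Imc\circ\dots\circ r_n^\Imc$.

An \emph{ontology} $\Omc$ is a finite set of \emph{general concept inclusions}
(GCIs) $C\sqsubseteq D$ between ground terms, and \emph{role inclusions} (RIs)
$u\sqsubseteq r$, where $u$ is a nonempty word of role names. In a \emph{model}
$\Imc$ of $\Omc$, we have $C^\Imc\subseteq D^\Imc$ and $u^\Imc\subseteq r^\Imc$
for all these axioms. We write $C\sub D$ if $C^\Imc\subseteq D^\Imc$ in all
models of~$\Omc$. This can be decided in polynomial time~\cite{BBL05}.

A \emph{base} is a finite set $\Gmc$ of ground terms that is closed under
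subterms and contains $\top$, all constants, and both sides of all GCIs. For
the rest of this section, we fix $\Omc$ and a base $\Gmc$, and all terms are
ground. We start with the usual canonical models. Let $\mathcal C$ be either
$\Gmc$ or the set of all ground terms. The interpretation $\Imc_{\mathcal C}$
has domain $\mathcal C$, interprets a constant $A$ as $\{C\mid C\sub A\}$, and
interprets a role name $r$ as $\{(C,D)\mid C\sub\exists r.D\}$.

\begin{lem}\label{lem:canonical}
$\Imc_{\mathcal C}$ is a model of $\Omc$. For all $C\in\mathcal C$ and all
terms $D$, we have $C\in D^{\Imc_{\mathcal C}}$ iff $C\sub D$.
\end{lem}
\begin{proof}
Induction on $D$ shows ``only if'' for all $D$, and ``if'' for
$D\in\mathcal C$. Hence the GCIs hold. The RIs hold because
$C_{i-1}\sub\exists r_i.C_i$ for $1\le i\le n$ implies
$C_0\sub\exists r_1\cdots r_n.C_n$. Since $C$ belongs to its own extension in
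this model, ``if'' follows for all $D$.
\end{proof}

We write $r\leadsto w$ if $w$ is obtained from the one-letter word $r$ by zero
or more steps, each of which replaces the \emph{first} letter $r'$ by $u$ for
some RI $u\sqsubseteq r'$. In this case, $\exists w.D\sub\exists r.D$. We say
that $C$ \emph{directly implies} $\exists r.D$ if $C$ has a top-level atom
$\exists s.C'$ such that $r\leadsto sw$ and $C'\sub\exists w.D$ for some
word~$w$. Let $C^\flat$ be the conjunction of the top-level constants of $C$
and of all terms $\exists r.H\in\Gmc$ that $C$ directly implies. Clearly,
$C\sub C^\flat$.

\begin{lem}\label{lem:structure}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $G\in\Gmc$, we have $C\sub G$ iff $C^\flat\sub G$.
\item We have $C\sub\exists r.D$ iff $C$ directly implies $\exists r.D$, or
$C\sub G\sub\exists r.D$ for some $G\in\Gmc$.
\end{enumerate}
\end{lem}
\begin{proof}
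The ``if'' directions are clear. For the others, add a new element $x$ to the
canonical model on all ground terms. Put $x$ into the constant $A$ iff
$C^\flat\sub A$. Make $D$ an $r$-successor of $x$ iff $C$ directly implies
$\exists r.D$, or $C^\flat\sub G\sub\exists r.D$ for some $G\in\Gmc$. Both
alternatives are preserved when $D$ is replaced by a term that subsumes it.
Hence $x$ satisfies $\exists r.D$ iff $D$ is an $r$-successor of~$x$.

Consider an RI $r_1u\sqsubseteq r$, an $r_1$-successor $D_1$ of $x$, and a term
$D$ with $D_1\sub\exists u.D$. If $D_1$ is a successor by the first
alternative, with $r_1\leadsto sw$, then $r\leadsto swu$, and $C$ directly
implies $\exists r.D$. In the second alternative, we get $G\sub\exists r.D$.
Thus the RIs hold at $x$.

Next, $x$ satisfies $G\in\Gmc$ iff $C^\flat\sub G$. It suffices to check this
for atoms. For constants it is the definition. For $\exists r.H$ it follows
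from the definition of the successors, since $\exists r.H$ is a conjunct of
$C^\flat$ whenever $C$ directly implies it. Thus the GCIs hold at $x$, and we
have a model of $\Omc$. Finally, $x$ satisfies all top-level atoms of $C$, and
hence every term that subsumes~$C$. This yields (a) and~(b).
\end{proof}

The \emph{height} $h(C)$ is $0$ if $C\in\Gmc$, and one more than the role depth
of $C$ otherwise. Following a role lowers the height until the base is reached.

\begin{lem}\label{lem:descent}
If $C\sub\exists w.D$, then there is a term $C'$ with $C\sub\exists w.C'$,
$C'\sub D$, and $h(C')\le\max(0,h(C)-|w|)$.
\end{lem}
\begin{proof}
We use induction on $h(C)$. For $w=\varepsilon$, take $C'=C$. Longer words are
handled one letter at a time, so let $w=r$. If $C\sub G\sub\exists r.D$ for
some $G\in\Gmc$, which covers the case $h(C)=0$, then
Lemma~\ref{lem:canonical} for $\Imc_\Gmc$ gives a suitable $C'\in\Gmc$.
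Otherwise, by Lemma~\ref{lem:structure}, $C$ has a top-level atom
$\exists s.C_1$ with $r\leadsto sv$ and $C_1\sub\exists v.D$. As
$h(C_1)<h(C)$, we can take the term obtained by induction for $C_1$ and~$v$.
\end{proof}

\begin{lem}\label{lem:loop}
Let $\Psi(D):=\exists w_1.(C_1\sqcap\exists w_2.(C_2\sqcap\cdots\exists
w_p.(C_p\sqcap D)\cdots))$, where $p\ge1$ and the words $w_j$ are nonempty. If
$C\sub\Psi(C)$, then there are $G\in\Gmc$ and $i\ge1$ such that $G\sub C$,
$G\sub\Psi(G)$, and $C\sub\Psi^i(G)$.
\end{lem}
\begin{proof}
By $p$ applications of Lemma~\ref{lem:descent}, there is $C'$ with
$C\sub\Psi(C')$, $C'\sub C$, and $h(C')\le\max(0,h(C)-1)$. Then
$C'\sub\Psi(C')$, so the argument can be repeated until the height is~$0$.
\end{proof}

\section{Unification and dismatching}\label{sec:problems}

We adopt the definitions of~\cite{BBM16}, relative to an ontology. A
\emph{substitution} maps the variables to ground terms over the signature.

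\begin{defi}
A \emph{unification problem} is a finite set of subsumptions
$C\sqsubseteq^?D$. A \emph{dismatching problem} may in addition contain
dissubsumptions $C\not\sqsubseteq^?D$ in which $C$ is ground
(\emph{left-ground}) or $D$ is ground (\emph{right-ground}). A substitution
$\sigma$ is a \emph{solution} w.r.t.\ $\Omc$ if $\sigma(C)\sub\sigma(D)$ for
all subsumptions and $\sigma(C)\nsub\sigma(D)$ for all dissubsumptions.
Solutions of unification problems are called \emph{unifiers}.
\end{defi}

An equation is expressed by two subsumptions. Unless stated otherwise, the
signature and the ontology are part of the input.

\begin{exa}\label{exa:growth}
Let $\Omc=\{srr\sqsubseteq r\}$ and
$\Gamma=\{X\sqsubseteq^?\exists r.A,\ \exists s.X\sqsubseteq^?X\}$, and
suppose that $\sigma$ is a unifier. If $\sigma(X)\sub\exists r.D$, then
$\exists s.\sigma(X)\sub\exists r.D$. Lemma~\ref{lem:structure}, for the base
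that consists of $\top$ and the constants, gives $\sigma(X)\sub\exists rr.D$.
Hence $\sigma(X)\sub\exists r^n.A$ for all $n\ge1$, which no finite term
achieves.

After adding the GCI $B\sqsubseteq A\sqcap\exists r.B$, however,
$X\mapsto\exists r.B$ is a unifier. Infinitely many requirements are now met by
one stronger requirement, which uses a constant that does not occur
in~$\Gamma$.
\end{exa}

\subsection{Reduction to normalized problems}\label{sec:normal}

A unification problem is \emph{normalized} if its subsumptions have the forms
\[
C\sqsubseteq^?X,\qquad X\sqsubseteq^?A,\qquad X\sqsubseteq^?\exists r.Y,
\]
where $C$ is any term, $X,Y$ are variables, and $A$ is a constant. To normalize
a problem, take a new variable $X_D$ for each subterm $D$ of a right-hand side,
except that $X_D:=D$ if $D$ is a variable. Replace $C\sqsubseteq^?D$ by
$C\sqsubseteq^?X_D$, and add $X_{D_1\sqcap D_2}\sqsubseteq^?X_{D_i}$ for
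$i=1,2$, $X_{\exists r.D}\sqsubseteq^?\exists r.X_D$, and $X_A\sqsubseteq^?A$.
Every unifier of the new problem satisfies $\sigma(X_D)\sub\sigma(D)$, and
hence unifies the old problem. Conversely, a unifier of the old problem is
extended by $\sigma(X_D):=\sigma(D)$.

\subsection{Prescribing extensions in a finite model}

To prepare for negative constraints, we will look for unifiers whose values
have prescribed extensions in a given finite model.

\begin{defi}
A finite model $\Jmc$ of $\Omc$ with domain $\Delta\supseteq\Gmc$ is
\emph{prepared} for the base $\Gmc$ if the following hold for all $G\in\Gmc$,
$d\in\Delta$, and role names $r$.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{m1} For ground $D$, we have $G\in D^\Jmc$ iff $G\sub D$. All role
successors of $G$ lie in $\Gmc$.
\item\label{m2} If $d\in(\exists r.G)^\Jmc$, then $(d,G)\in r^\Jmc$.
\item\label{m3} $D^\Jmc\neq\emptyset$ for all ground $D$.
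\end{enumerate}
\end{defi}

\begin{lem}\label{lem:prepared}
Every finite model $\Jmc_0$ of $\Omc$ can be extended in polynomial time to a
prepared model, without changing which ground terms its elements satisfy.
\end{lem}
\begin{proof}
Form the disjoint union of $\Jmc_0$, $\Imc_\Gmc$, and the one-element model in
which all names have nonempty extensions. Then add $(d,G)$ to $r$ whenever
$G\in\Gmc$ and $d$ satisfies $\exists r.G$. By induction on $D$, this changes
the extension of no ground term $D$: if $G$ satisfies $D$, then $G\sub D$, and
so $d$ already satisfied $\exists r.D$. For an RI $u\sqsubseteq r$, a $u$-path
from $d$ that uses a new pair ends in some $G\in\Gmc$. Then $d$ satisfies
$\exists u.G$, hence $\exists r.G$, and $(d,G)$ was added to~$r$. Thus we have
a model, and \ref{m1}--\ref{m3} are immediate.
\end{proof}

For a prepared model and any set $U$, we let $\pre wU$ be the set of all
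$d\in\Delta$ that have a $w^\Jmc$-successor in $U\cap\Delta$. By \ref{m1}
and~\ref{m2}, we have $(\exists w.G)^\Jmc=\pre w\{G\}$ for $G\in\Gmc$ and
$w\neq\varepsilon$.

\section{Solving cyclic requirements}\label{sec:cyclic}

Fix a prepared model $\Jmc$, and a nonempty set $E_X\subseteq\Delta$ for each
variable $X$. We want to satisfy finitely many, possibly cyclic, requirements
$X\sqsubseteq\exists w.Y$ in such a way that the value of $X$ holds at all
elements of $E_X$. It helps to think of a token on each element of $E_X$. The
tokens follow a sequence of requirements through $\Jmc$, and have to meet in an
element of~$\Gmc$.

A \emph{link} is a triple $(X,R,Y)$ with $R\subseteq E_X\times E_Y$. For a
nonempty word $w$, let
\[
\lk(X,w,Y):=(X,\;w^\Jmc\cap(E_X\times E_Y),\;Y).
\]
Let $\Lambda$ be a set of links, viewed as a directed multigraph on the
variables. The \emph{relation} of a path is the composition of the relations of
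its links. Closed paths are always nonempty. A pair $(X,U)$ with
$U\subseteq E_X$ is \emph{final} if $U=\{G\}$ for some $G\in\Gmc$. The
\emph{winning} pairs are defined inductively. Final pairs are winning, and
$(X,U)$ is winning if for every $(X,R,Y)\in\Lambda$ there is a winning pair
$(Y,U')$ such that each element of $U$ has an $R$-successor in~$U'$.

\begin{defi}
The set $\Lambda$ is \emph{good} if the following hold.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item\label{l1} For every $(X,R,Y)\in\Lambda$, each element of $E_X$ has an
$R$-successor.
\item\label{l2} All pairs $(X,E_X)$ are winning.
\item\label{l3} If $R$ is the relation of a closed path at $X$, then there is
$G\in\Gmc$ such that $(G,G)\in R$ and $(d,G)\in R^*$ for all $d\in E_X$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:good}
If $\sigma(X)^\Jmc=E_X$ for all $X$, then the set
\[
\Lambda_\sigma:=\{\lk(X,w,Y)\mid w\neq\varepsilon,\
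\sigma(X)\sub\exists w.\sigma(Y)\}
\]
is good.
\end{lem}
\begin{proof}
Condition~\ref{l1} holds because $\Jmc$ is a model of $\Omc$.

For \ref{l2}, we show by induction on $h(C)$ that $(X,C^\Jmc)$ is winning for
all ground $C\sub\sigma(X)$. Let $\sigma(X)\sub\exists w.\sigma(Y)$ with
$w\ne\varepsilon$. Lemma~\ref{lem:descent} gives $C'\sub\sigma(Y)$ with
$C\sub\exists w.C'$. If $C'\in\Gmc$, then $C^\Jmc\subseteq\pre w\{C'\}$, and
$(Y,\{C'\})$ is final. Otherwise $h(C')<h(C)$, and we can use the pair
$(Y,(C')^\Jmc)$.

For \ref{l3}, let the closed path arise from the subsumptions
$\sigma(X_{j-1})\sub\exists w_j.\sigma(X_j)$, where $1\le j\le p$ and
$X_0=X_p=X$. Apply Lemma~\ref{lem:loop} with $C_j:=\sigma(X_j)$ and
$C:=\sigma(X)$. The resulting $G$ lies in $E_X$ and satisfies $\Psi(G)$, and
all elements of $E_X$ satisfy $\Psi^i(G)$. By~\ref{m2}, the last step of a
witnessing path in $\Jmc$ can be redirected to $G$ itself. Hence $(G,G)\in R$,
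and $(d,G)\in R^i$ for all $d\in E_X$.
\end{proof}

For the converse, let $\Emc$ be a finite set of \emph{edges} $e=(X,w,Y)$ with
$w\ne\varepsilon$ whose links $\lk(X,w,Y)=(X,R_e,Y)$ all belong to one good
set. From now on, paths are paths in the multigraph~$\Emc$. A \emph{step} for
$e$ is a function $E_X\to E_Y$ that is contained in $R_e$. Steps exist
by~\ref{l1}. A sequence of steps along a path \emph{collapses} if applying them
one after the other gives a constant function with value in $\Gmc$.
By~\ref{m1}, a sequence collapses as soon as some block of consecutive steps in
it does.

We need a rule that makes the tokens meet no matter when they start. It must
therefore choose its steps from a bounded part of the past.

\begin{lem}\label{lem:local}
There are numbers $n>L\ge1$ and, for every path $\pi$ of length $L$, a step
$\mu_\pi$ for the last edge of $\pi$ with the following property. For every
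path $e_1\cdots e_n$, the steps $\mu_i:=\mu_{e_{i-L+1}\cdots e_i}$,
$i=L,\dots,n$, collapse.
\end{lem}
\begin{proof}
We combine two families of steps by means of markers.

\emph{Reset steps.}
Let $N\ge1$ bound the number of rounds in the inductive generation of the
winning pairs. For the paths $\pi$ of length at most $N$, choose sets $U_\pi$
that are winning at the end variable of $\pi$, as follows. For the empty path
at $X$, take $E_X$. If $U_\pi$ is not final, let $U_{\pi e}$ be a set from an
earlier round, as provided by the definition of winning pairs. If
$U_\pi=\{G\}$ is final, let $U_{\pi e}$ consist of one $R_e$-successor of $G$;
this set is again final. Let $\alpha_{\pi e}$ be a step for $e$ that maps
$U_\pi$ into $U_{\pi e}$. For every path $e_1\cdots e_N$, the steps
$\alpha_{e_1},\alpha_{e_1e_2},\dots,\alpha_{e_1\cdots e_N}$ collapse.

\emph{Periodic steps.}
Consider a closed path $e_1\cdots e_p$ with $p\le N$ that is \emph{primitive},
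i.e., not a power of a shorter word. We treat one path from each class of
cyclic rotations. Form the graph whose vertices are the pairs $(i,d)$, where
$i$ is taken modulo $p$ and $d\in E_Y$ for the end variable $Y$ of $e_i$. It
has an arc from $(i-1,d)$ to $(i,d')$ whenever $(d,d')\in R_{e_i}$. By
\ref{l3} and~\ref{l1}, it contains a cycle of length exactly $p$ that is
reachable from every vertex. This cycle has one vertex for each $i$, and its
second components lie in $\Gmc$. Assign to each vertex on the cycle its
successor on the cycle, and to every other vertex the next vertex on a shortest
path to the cycle. This defines a step $\beta_v$ for the last edge of each
rotation $v$ of $e_1\cdots e_p$; the rotations are distinct by primitivity. Any
$N|\Delta|$ of these steps, taken in cyclic order, collapse.

Now consider an arbitrary path $e_1e_2\cdots$ of finite length. The
\emph{window} of a position $i\ge2N$ is the word $e_{i-2N+1}\cdots e_i$. Call
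$i$ \emph{periodic} if its window has a period of at most $N$. If $p$ is the
least period, then $v_i:=e_{i-p+1}\cdots e_i$ is a primitive closed path. If
$i$ and $i+1$ are both periodic, with least periods $p$ and $p'$, then their
windows overlap in $2N-1\ge p+p'-1$ letters. By the theorem of Fine and
Wilf~\cite{FW65}, the overlap has period $\gcd(p,p')$, and hence so have both
windows. Thus $p=p'$, and $v_{i+1}$ is the rotation that follows $v_i$.
Consequently, the steps $\beta_{v_i}$ at $N|\Delta|$ consecutive periodic
positions collapse.

\emph{Markers.}
Fix an order on the paths of length $2N$ that have no period of at most $N$,
and let $c$ be their number. Go through them in this order. For each of them,
mark all positions that have it as their window and are not within distance $N$
of a position marked in an earlier round. Two positions with the same window at
distance $p\le N$ would give this window the period $p$. Hence:
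\begin{itemize}
\item distinct marked positions are more than $N$ apart;
\item every non-periodic position $i\ge 2N$ is within distance $N$ of a marked
position.
\end{itemize}
Let $b:=(c+2)N$. By induction on the rounds, whether $j$ is marked is
determined by $e_{j-b}\cdots e_{j+b}$, provided that this word lies inside the
path.

\emph{The rule.}
Put $L:=2b+N+1$ and $n:=L+b+3N+N|\Delta|$. For $i\ge L$, define $\mu_i$ by the
first case that applies:
\begin{enumerate}
\item if some $j$ with $i-b-N\le j<i-b$ is marked, then
$\mu_i:=\alpha_{e_{j+b+1}\cdots e_i}$;
\item if $i$ is periodic, then $\mu_i:=\beta_{v_i}$;
\item otherwise, $\mu_i$ is a step fixed in advance for the edge $e_i$.
\end{enumerate}
In the first case, $j$ is unique. The step $\mu_i$ depends only on
$e_{i-L+1}\cdots e_i$, as required.

Take a path of length $n$. If some $j\in[L-b,\,n-b-N]$ is marked, then the
steps at the positions $j+b+1,\dots,j+b+N$ form a complete reset and collapse.
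Otherwise, for $i\in[L+N,\,n-b-2N]$, no position in $[i-b-N,\,i+N]$ is marked.
So the second case applies at these $N|\Delta|+1$ consecutive positions, and
again the steps collapse.
\end{proof}

\begin{thm}\label{thm:cyclic}
Let $\Emc$ be a finite set of edges whose links belong to a good set, and let
$\gamma$ be a substitution with $E_X\subseteq\gamma(X)^\Jmc$ for all $X$. Then
there is a substitution $\rho$ such that $E_X\subseteq\rho(X)^\Jmc$ and
$\rho(X)\sub\gamma(X)$ for all $X$, and $\rho(X)\sub\exists w.\rho(Y)$ for all
$(X,w,Y)\in\Emc$.
\end{thm}
\begin{proof}
For a path $\pi$ of length $n$, let $f(\pi)\in\Gmc$ be the constant value given
by Lemma~\ref{lem:local}. On a path $e_1\cdots e_{n+1}$, apply
$\mu_L,\dots,\mu_{n+1}$ to an arbitrary element. The last two values obtained
are $f(e_1\cdots e_n)$ and $f(e_2\cdots e_{n+1})$. Hence
\begin{equation}\label{eq:shift}
\bigl(f(e_1\cdots e_n),\,f(e_2\cdots e_{n+1})\bigr)\in R_{e_{n+1}}.
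\end{equation}
For a path $\pi$ of length at most $n$ that ends in $Y$, define
\[
C_\pi:=f(\pi)\ \text{ if }|\pi|=n,\qquad
C_\pi:=\gamma(Y)\sqcap\bigsqcap_{e=(Y,w,Z)\in\Emc}\exists w.C_{\pi e}\
\text{ if }|\pi|<n.
\]
Let $\rho(X):=C_\pi$ for the empty path $\pi$ at $X$. Then
$\rho(X)\sub\gamma(X)$.

We claim that $C_{e\pi}\sub C_\pi$ for all paths $e\pi$ of length at most $n$.
If the length is $n$, then the element $f(e\pi)$ satisfies $C_\pi$ in $\Jmc$
by~\eqref{eq:shift}, and \ref{m1} gives the claim. For shorter paths, the claim
follows by downward induction, conjunct by conjunct. Taking $\pi$ empty, we get
$\rho(X)\sub\exists w.C_e\sub\exists w.\rho(Y)$ for every edge $e=(X,w,Y)$.

Finally, let $d\in E_X$. Move $d$ along every path $\pi$ from $X$, using fixed
steps at the positions below $L$ and the steps $\mu_i$ afterwards. Let $d_\pi$
be the element reached. If $|\pi|=n$, then $d_\pi=f(\pi)$, which satisfies
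$C_\pi$. By downward induction, $d_\pi\in C_\pi^\Jmc$ for all $\pi$, and in
particular $d\in\rho(X)^\Jmc$.
\end{proof}

\section{A decision procedure for unification}\label{sec:procedure}

Let $\Gamma$ be a normalized unification problem, $\Gmc$ a base that contains
its ground subterms, and $\Jmc$ a prepared model with domain $\Delta$. Given
sets $E_X\subseteq\Delta$, we ask for a unifier $\sigma$ with
$\sigma(X)^\Jmc=E_X$ for all~$X$. By~\ref{m3}, we may assume that all $E_X$ are
nonempty.

Let $\Sub$ consist of $\Gmc$, the variables, and the subterms of $\Gamma$. We
assume that $\Sub\cap\Delta=\Gmc$. The elements of $\Pt:=\Sub\cup\Delta$ are
called \emph{points}. A point is \emph{compound} if it is neither a variable
nor in $\Delta$. For a substitution $\sigma$ and a ground term $D$, we write
$p\models_\sigma D$ if $p\in\Sub$ and $\sigma(p)\sub D$, or $p\in\Delta$ and
$p\in D^\Jmc$. By~\ref{m1}, the two readings agree on $\Gmc$. Put
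$m:=|\Sub|^2$.

The procedure guesses a \emph{candidate}, which consists of
\begin{itemize}
\item a set $\tau(G)\subseteq\Pt$ for each $G\in\Gmc$;
\item a function $F_r\colon2^\Pt\to2^\Pt$ for each role name $r$;
\item a \emph{level} $\ell(p,X)\in\{0,\dots,m,\infty\}$ for each point $p$ and
variable $X$;
\item a set $\Lambda$ of links.
\end{itemize}
The points in $\tau(G)$ are meant to satisfy $G$. If the points in $\theta$
satisfy a ground term $K$, then those in $F_r(\theta)$ can be made to satisfy
$\exists r.K$. A finite level $\ell(p,X)$ says that $p$ satisfies the value of
$X$, and the levels order these facts for an induction.

We write $F_{r_1\cdots r_n}(\theta):=F_{r_1}(\cdots F_{r_n}(\theta)\cdots)$.
\emph{Typed terms} are the pairs generated as follows. Every $(G,\tau(G))$ with
$G\in\Gmc$ is a typed term. If $(K,\theta)$ and $(K',\theta')$ are typed terms,
then so are $(K\sqcap K',\theta\cap\theta')$ and $(\exists r.K,F_r(\theta))$.

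A \emph{task} consists of sets $T_0,\dots,T_m\subseteq\Pt$ and a set of
\emph{permitted} pairs $(X,w)$. We use two kinds of tasks.
\begin{itemize}
\item The \emph{task of a set} $\theta\subseteq\Pt$ has $T_k=\theta$ for all
$k$, and permits all pairs.
\item The \emph{task of a variable} $Y$ has $T_k=\{p\mid\ell(p,Y)\le k\}$, and
permits $(X,w)$ iff $\lk(X,w,Y)\in\Lambda$.
\end{itemize}
A \emph{goal} is a triple $(p,k,w)$ of a point, a number $0\le k\le m$, and a
word of role names. It asks that $p$ satisfy $\exists w.D$, for a term $D$ that
holds at the points in $T_k$. We write $s\unlhd r$ for the reflexive-transitive
closure of the RIs $s\sqsubseteq r$ with a one-letter left-hand side, and put
$\ell^-(q,X):=\max(0,\ell(q,X)-1)$.

\begin{defi}\label{def:closed}
A set $S$ of goals is \emph{closed} for a task if $p\in T_k$ for all
$(p,k,\varepsilon)\in S$, and every $(p,k,w)\in S$ with $w=rv$ satisfies at
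least one of the following rules.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item\label{r1} \emph{Ontology.} $p\in\pre wT_k$, or $p\in\tau(G)$ for some
$G\in\Gmc\cap\pre wT_k$.
\item\label{r2} \emph{Conjunction.} $p=C_1\sqcap C_2$ is compound, and
$(C_i,k,w)\in S$ for some $i$.
\item\label{r3} \emph{Decomposition.} $p=\exists s.C$ is compound, $s\unlhd r$,
and $(C,k,v)\in S$.
\item\label{r4} \emph{Chain.} $p=\exists s.C$ is compound, and $(p,k,uv)\in S$
for some RI $u\sqsubseteq r'$ with $|u|\ge2$ and $r'\unlhd r$.
\item\label{r5} \emph{Strengthening.} $p$ is a variable, and
$p\in F_w(\tau(G))$ for some $G\in\Gmc\cap T_k$.
\item\label{r6} \emph{Extension.} $p=X$ is a variable, $(X,w)$ is permitted,
and $(q,\min(k,\ell^-(q,X)),w)\in S$ for all points $q$ with
$\ell(q,X)<\infty$.
\end{enumerate}
A goal is \emph{achievable} for the task if it belongs to a \emph{finite}
closed set.
\end{defi}

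Rule~\ref{r6} adds $\exists w.D$ to the value of $X$, and passes the goal on to
everything that must be subsumed by~$X$. Rule~\ref{r5} replaces $D$ by a
stronger term from the base, as in Example~\ref{exa:growth}. Note that unions
of closed sets are closed.

For compound points, we mimic Lemma~\ref{lem:structure}(a) by the sets
\begin{align*}
B(C_1\sqcap C_2)&:=\{H\in\Gmc\mid C_1\in\tau(H)\text{ or }C_2\in\tau(H)\},\\
B(\exists s.C)&:=\{\exists r.H\in\Gmc\mid r\leadsto sw\text{ and }
C\in F_w(\tau(H))\text{ for some }w\}.
\end{align*}

\begin{defi}\label{def:certificate}
A candidate is a \emph{certificate} if the following hold.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{c1} For all $G$, $r$, and $\theta$, we have
$\tau(G)\cap\Delta=G^\Jmc$ and $F_r(\theta)\cap\Delta\subseteq\pre r\theta$.
For $d\in\Delta$, the level $\ell(d,X)$ is $0$ if $d\in E_X$, and $\infty$
otherwise.
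\item\label{c2} If $C\in\Sub$ and $\ell(C,X)=0$, then $C\in\tau(G)$ for some
$G\in\Gmc\cap E_X$.
\item\label{c3} If one of the sets $\tau(G)$ or $F_r(\theta)$ contains a
variable $X$, then it contains all $p$ with $\ell(p,X)<\infty$.
\item\label{c4} If $C\in\tau(G)$ is compound, then $\bigsqcap B(C)\sub G$.
\item\label{c5} If $p\in F_r(\theta)$, then $(p,0,r)$ is achievable for the
task of $\theta$.
\item\label{c6} For $C\sqsubseteq^?X$ in $\Gamma$, we have $\ell(C,X)<\infty$.
For $X\sqsubseteq^?A$ in $\Gamma$, we have $X\in\tau(A)$. For
$X\sqsubseteq^?\exists r.Y$ in $\Gamma$, the goal $(X,m,r)$ is achievable for
the task of~$Y$.
\item\label{c7} For every $X$, there is a typed term $(K,\theta)$ with
$X\in\theta$ and $K^\Jmc=E_X$.
\item\label{c8} $\Lambda$ is good.
\end{enumerate}
\end{defi}

We show that certificates can be checked in exponential time, and that a
certificate exists iff the desired unifier does.

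\subsection{Complexity}

Achievability is a boundedness question about pushdown systems. An
\emph{alternating pushdown system} has a finite set $Q$ of states, a finite
stack alphabet $\Theta$, and finitely many rules $(q,a)\to M$, where $M$ is a
finite subset of $Q\times\Theta^*$. For $V\subseteq Q$, a set
$S\subseteq Q\times\Theta^*$ is \emph{$V$-closed} if $q\in V$ for all
$(q,\varepsilon)\in S$, and for every $(q,av)\in S$ there is a rule
$(q,a)\to M$ with $(q',uv)\in S$ for all $(q',u)\in M$.

\begin{lem}\label{lem:pushdown}
Whether $(q,a)$ belongs to a finite $V$-closed set can be decided in time
polynomial in $2^{|Q|}$ and the size of the system.
\end{lem}
\begin{proof}
Let $P_j(u,V)$ be the set of all $q$ such that $(q,u)$ belongs to a $V$-closed
set whose stacks have length at most $j$. Then
\begin{equation}\label{eq:split}
P_j(vu,V)=P_{j-|u|}(v,P_j(u,V)).
\end{equation}
For ``$\subseteq$'', keep the configurations whose stack ends in $u$, and erase
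this suffix. For ``$\supseteq$'', append $u$ to all stacks, and add witnessing
sets for the elements of $P_j(u,V)$.

Fix $j\ge1$ and $V$. For a family $(W_a)_{a\in\Theta}$ of sets of states, put
$W(\varepsilon):=V$ and $W(ua):=P_{j-1}(u,W_a)$. Call the family
\emph{consistent} if for each $q\in W_a$ there is a rule $(q,a)\to M$ with
$q'\in W(u)$ for all $(q',u)\in M$. By~\eqref{eq:split}, the family
$(P_j(a,V))_a$ is consistent. Conversely, for every consistent family, the set
$\{(q,u)\mid q\in W(u)\}$ is $V$-closed, with stacks of length at most $j$.
Indeed, consistency covers the stacks of length one, and the definition of
$P_{j-1}$ covers the longer ones. Thus $(P_j(a,V))_a$ is the largest consistent
family. It can be found by repeatedly deleting states that violate the
condition.

Let $n\ge2$ bound the length of the words in the rules, and call
$(P_j(a,V))_{a,V}$ the $j$th table; its entries are empty for $j\le0$.
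By~\eqref{eq:split}, the above computation obtains each table from the
preceding $n-1$ tables in a way that does not depend on $j$. The tables
increase with $j$, and they remain constant once $n$ consecutive ones of
positive index agree. This happens within $n(|Q||\Theta|2^{|Q|}+1)$ rounds, and
the last table gives the answer.
\end{proof}

\begin{lem}\label{lem:check}
Candidates have exponential size, and one can decide in exponential time
whether a candidate is a certificate. Both bounds refer to the size of the
signature, $\Omc$, $\Gamma$, and $\Jmc$.
\end{lem}
\begin{proof}
The size bound and the tests of \ref{c1}--\ref{c3} are clear. For~\ref{c4}, we
decide whether $\exists r.H\in B(\exists s.C)$ by a search through pairs of a
role name and a set of points. It starts at $(r,\tau(H))$, moves from
$(r',\theta)$ to $(r_1,F_u(\theta))$ for each RI $r_1u\sqsubseteq r'$, and
looks for a pair $(s,\theta)$ with $C\in\theta$. For~\ref{c7}, we generate all
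pairs $(K^\Jmc,\theta)$ that arise from typed terms. For~\ref{c8}, we generate
the winning pairs and all triples $(X,R,Y)$ such that $R$ is the relation of a
nonempty path from $X$ to $Y$. Each of these sets has at most exponentially
many elements.

Conditions \ref{c5} and~\ref{c6} involve exponentially many achievability
tests. Define the \emph{profile} of a word $w$ as
$[w]:=(w^\Jmc,(F_w(\tau(G)))_{G\in\Gmc})$. There are exponentially many
profiles, and $[rv]$ is computable from $r$ and $[v]$. Represent the goal
$(p,k,r_1\cdots r_n)$ by the state $(p,k)$ and the stack
\[
(r_1,[r_2\cdots r_n])\,(r_2,[r_3\cdots r_n])\cdots(r_n,[\varepsilon]).
\]
The side conditions of \ref{r1}--\ref{r6} depend only on the state and the top
symbol, and each rule changes only these two. Achievability is thus an instance
of Lemma~\ref{lem:pushdown}, with $V=\{(p,k)\mid p\in T_k\}$, polynomially many
states, and exponentially many stack symbols and rules.
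\end{proof}

\subsection{Soundness}

Assume that we have a certificate. By \ref{c1}, \ref{c3}, and induction, every
typed term $(K,\theta)$ satisfies
\begin{equation}\label{eq:typed}
\theta\cap\Delta\subseteq K^\Jmc,\qquad\text{and}\qquad
p\in\theta\ \text{ whenever }X\in\theta\text{ and }\ell(p,X)<\infty.
\end{equation}
The first lemma says that a closed set reduces all goals to goals for
variables.

\begin{lem}\label{lem:transfer}
Let $S$ be a finite closed set for a task, $k\le m$, $\sigma$ a substitution,
and $D$ a ground term with $T_k\cap\Delta\subseteq D^\Jmc$. Let $p$ be a point.
Assume the following for $q=p$ and, if $p\in\Sub$, for all subterms $q$ of $p$:
\begin{enumerate}[label=(\roman*)]
\item $q\models_\sigma G$ whenever $q\in\tau(G)$;
\item $q\models_\sigma D$ if $q\in T_k$;
\item $q\models_\sigma\exists w.D$ whenever $(q,k,w)\in S$ satisfies \ref{r5}
or \ref{r6}.
\end{enumerate}
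Then $p\models_\sigma\exists w.D$ for all $(p,k,w)\in S$.
\end{lem}
\begin{proof}
We use induction on the structure of $p$ and, for fixed $p$, downward induction
on $|w|$. The latter is possible since $S$ is finite. For $w=\varepsilon$,
use~(ii). For~\ref{r1}, note that $\pre wT_k\subseteq(\exists w.D)^\Jmc$, and
use (i) and~\ref{m1}. Rules \ref{r2} and~\ref{r3} refer to a proper subterm,
and \ref{r4} refers to a longer word. In each case, the conclusion for the goal
referred to implies the conclusion for $(p,k,w)$. The remaining rules are
covered by~(iii).
\end{proof}

Next, the promises made by $\tau$ and the $F_r$ can be kept for any finite set
of ground terms. The following lemma is where the circularity between \ref{c5}
and \ref{r5} is resolved.

\begin{lem}\label{lem:ground}
For every finite set $\Kmc$ of typed terms, there is a substitution $\gamma$
such that
\begin{enumerate}[label=(\alph*)]
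\item $p\models_\gamma K$ for all $(K,\theta)\in\Kmc$ and $p\in\theta$, and
$p\models_\gamma G$ for all $G\in\Gmc$ and $p\in\tau(G)$;
\item $p\models_\gamma\gamma(X)$ whenever $\ell(p,X)<\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
By~\ref{c5}, for each $\theta\subseteq\Pt$ there is a finite set $S_\theta$
that is closed for the task of $\theta$ and contains all goals $(p,0,r)$ with
$p\in F_r(\theta)$. Choose a witnessing word for each element of each set
$B(\exists s.C)$. Let $N$ bound the lengths of these words and of the words in
all sets $S_\theta$. Add to $\Kmc$ the typed terms
$(\exists w.G,F_w(\tau(G)))$ for all $G\in\Gmc$ and $0\le|w|\le N$. Then fix
one construction of each member of $\Kmc$, and add the typed terms used in it.
The set $\Kmc$ is still finite. Let $\gamma(X)$ be the conjunction of
\begin{enumerate}[label=(\arabic*)]
\item all $K$ such that $(K,\theta)\in\Kmc$ and $X\in\theta$, and
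\item all $\exists w.K$ such that $(K,\theta)\in\Kmc$ and
$(X,0,w)\in S_\theta$ satisfies~\ref{r6}.
\end{enumerate}
Let $(K,\theta)\in\Kmc$. Assumption~(iii) of Lemma~\ref{lem:transfer} holds for
$S_\theta$, $k=0$, $\gamma$, $D=K$, and all points. For~\ref{r6}, this is due
to the conjuncts of the second kind. For~\ref{r5}, we have $|w|\le N$, so
$\exists w.G$ is a conjunct of the first kind. Moreover, $G\in\theta$ implies
$G\sub K$ by~\eqref{eq:typed} and~\ref{m1}.

We prove (a) for the enlarged set $\Kmc$ by induction on $p$. For $p\in\Delta$
it follows from~\eqref{eq:typed}, and for variables from the definition of
$\gamma$. Let $p$ be compound. We first observe that $p\models_\gamma H'$ for
all $H'\in B(p)$. If $p$ is a conjunction, this is immediate by induction. If
$p=\exists s.C$, $H'=\exists r.H$, and $w$ is the chosen witness, then
induction gives $\gamma(C)\sub\exists w.H$, and hence
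$\gamma(p)\sub\exists sw.H\sub H'$. By~\ref{c4}, it follows that
$p\models_\gamma G$ whenever $p\in\tau(G)$.

For the other typed terms in $\Kmc$, we use a second induction on their size.
Conjunctions are immediate. Consider $(\exists r.K,F_r(\theta))$ with
$(K,\theta)\in\Kmc$ and $p\in F_r(\theta)$. Then $(p,0,r)\in S_\theta$.
Assumptions (i) and (ii) of Lemma~\ref{lem:transfer} hold for the proper
subterms of $p$ by the first induction. For $p$ itself, (i) was just shown, and
(ii) holds by the second induction. Hence $p\models_\gamma\exists r.K$.

For (b), let $\ell(p,X)<\infty$. For a conjunct $K$ of the first kind, we have
$p\in\theta$ by~\eqref{eq:typed}, and (a) applies. For a conjunct
$\exists w.K$ of the second kind, \ref{r6} gives $(p,0,w)\in S_\theta$. By (a),
we can apply Lemma~\ref{lem:transfer} to obtain $p\models_\gamma\exists w.K$.
\end{proof}

\begin{lem}\label{lem:sound}
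If there is a certificate, then $\Gamma$ has a unifier $\sigma$ with
$\sigma(X)^\Jmc=E_X$ for all~$X$.
\end{lem}
\begin{proof}
For each variable $Y$, take a finite set $S_Y$ that is closed for the task of
$Y$ and contains the goals required in~\ref{c6}. Let $\Kmc$ consist of one
typed term as in~\ref{c7} for each variable, and of all
$(\exists w.G,F_w(\tau(G)))$ such that $G\in\Gmc$ and $w$ occurs in some $S_Y$.
Let $\gamma$ be given by Lemma~\ref{lem:ground}. By part~(b) of that lemma and
\ref{c1}, we have $E_X\subseteq\gamma(X)^\Jmc$.

Let $A_X$ be the set of all triples $(k,w,Y)$ such that $(X,k,w)\in S_Y$
satisfies~\ref{r6}. The links of the corresponding edges $(X,w,Y)$ belong to
the good set $\Lambda$. Let $\rho_0$ be the substitution that
Theorem~\ref{thm:cyclic} yields for these edges and $\gamma$. For
$1\le j\le m+1$, define
\[
\rho_j(X):=\gamma(X)\sqcap\bigsqcap_{(k,w,Y)\in A_X}
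\exists w.\rho_{\min(k,j-1)}(Y),
\]
and put $\sigma:=\rho_{m+1}$. Theorem~\ref{thm:cyclic} gives
$\rho_0(X)\sub\rho_1(X)$. By induction on $j$, using~\ref{l1} for the second
statement, we obtain
\begin{equation}\label{eq:chain}
\rho_0(X)\sub\rho_1(X)\sub\dots\sub\rho_{m+1}(X)=\sigma(X),
\qquad E_X\subseteq\rho_j(X)^\Jmc .
\end{equation}
Since $\sigma(X)\sub\gamma(X)$ for all $X$, we also know that
$p\models_\gamma D$ implies $p\models_\sigma D$.

We show the following for all $p$ and $Y$, by induction on $k\le m$:
\begin{enumerate}[label=(\Roman*)]
\item if $\ell(p,Y)\le k$, then $p\models_\sigma\rho_k(Y)$;
\item if $(p,k,w)\in S_Y$, then $p\models_\sigma\exists w.\rho_k(Y)$.
\end{enumerate}
For (I), we may assume by~\eqref{eq:chain} and induction that $\ell(p,Y)=k$. If
$k=0$, then $p\in E_Y$, or $p\in\tau(G)$ for some $G\in\Gmc\cap E_Y$
by~\ref{c2}. The first case is covered by~\eqref{eq:chain}. In the second case,
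$p\models_\sigma G$ and $G\sub\rho_0(Y)$. Now let $k>0$. By
Lemma~\ref{lem:ground}(b), we have $p\models_\sigma\gamma(Y)$. For each
$(k',w,Z)\in A_Y$, rule~\ref{r6} gives $(p,\min(k',k-1),w)\in S_Z$. So (II) for
a smaller level yields $p\models_\sigma\exists w.\rho_{\min(k',k-1)}(Z)$. These
are all the conjuncts of~$\rho_k(Y)$.

For (II), we apply Lemma~\ref{lem:transfer} to $S_Y$ and $D=\rho_k(Y)$. We have
$T_k\cap\Delta=E_Y\subseteq D^\Jmc$. Assumption~(i) holds by
Lemma~\ref{lem:ground}(a), and (ii) is~(I). If $(X,k,w)$ satisfies~\ref{r6},
then $\exists w.\rho_k(Y)$ is a conjunct of $\sigma(X)$. If it
satisfies~\ref{r5} with $G\in E_Y$, then
$\sigma(X)\sub\gamma(X)\sub\exists w.G\sub\exists w.\rho_k(Y)$ by the choice of
$\Kmc$. Thus (iii) holds as well.

It remains to combine these facts with~\ref{c6}. For $C\sqsubseteq^?X$, we get
$\sigma(C)\sub\rho_m(X)\sub\sigma(X)$ from~(I). For $X\sqsubseteq^?A$, we have
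$\sigma(X)\sub\gamma(X)\sub A$. For $X\sqsubseteq^?\exists r.Y$, we get
$\sigma(X)\sub\exists r.\rho_m(Y)\sub\exists r.\sigma(Y)$ from~(II). Finally,
the term $K$ chosen for $X$ in~\ref{c7} satisfies $\sigma(X)\sub K$, and hence
$E_X\subseteq\sigma(X)^\Jmc\subseteq K^\Jmc=E_X$.
\end{proof}

\subsection{Completeness}

Now let $\sigma$ be a unifier with $\sigma(X)^\Jmc=E_X$ for all $X$. For ground
$D$, put $\tp(D):=\{p\in\Pt\mid p\models_\sigma D\}$. We define a candidate by
$\Lambda:=\Lambda_\sigma$,
\[
\tau(G):=\tp(G),\qquad
F_r(\theta):=\bigcup\{\tp(\exists r.D)\mid D\text{ ground},\
\tp(D)\subseteq\theta\},
\]
and the following levels. If $C\in\Sub$ and $\sigma(C)\sub\sigma(X)$, call a
ground term $I$ with $\sigma(C)\sub I\sub\sigma(X)$ an \emph{interpolant} for
$(C,X)$, and let $h(C,X)$ be the least height of an interpolant. Let
$h_1<h_2<\cdots$ be the positive numbers among the $h(C,X)$; there are at most
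$m$ of them. For ground $D$, let $\lev(D)$ be the number of indices $i$ with
$h_i\le h(D)$. We define $\ell(C,X):=\lev(I)$ for an interpolant $I$ of least
height, and $\ell(C,X):=\infty$ if $\sigma(C)\nsub\sigma(X)$. On $\Delta$, the
levels are defined as in~\ref{c1}. The two definitions agree on $\Gmc$, because
$G\in\Gmc\cap E_X$ is itself an interpolant for $(G,X)$.

By induction, every typed term $(K,\theta)$ satisfies
\begin{equation}\label{eq:tp}
\tp(K)\subseteq\theta .
\end{equation}
With each task we associate classes $\Dmc_0,\dots,\Dmc_m$ of ground terms. For
the task of a set $\theta$, let $\Dmc_k:=\{D\mid\tp(D)\subseteq\theta\}$. For
the task of a variable $Y$, let
$\Dmc_k:=\{D\mid D\sub\sigma(Y),\ \lev(D)\le k\}$. In both cases,
$T_k\cap\Delta$ does not depend on $k$, and the following hold for all
$D\in\Dmc_k$:
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item\label{d1} $\tp(D)\subseteq T_k$;
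\item\label{d2} if $D'\sub D$ and $\lev(D')\le j$, then $D'\in\Dmc_j$;
\item\label{d3} if $w\ne\varepsilon$ and $\sigma(X)\sub\exists w.D$, then
$(X,w)$ is permitted.
\end{enumerate}
For \ref{d1} and the task of $Y$, note that $D$ is an interpolant for $(C,Y)$
whenever $C\in\Sub\cap\tp(D)$. Call a goal $(p,k,w)$ \emph{true} if
$p\in\pre wT_k$, or $p\models_\sigma\exists w.D$ for some $D\in\Dmc_k$.

\begin{lem}\label{lem:true}
Every true goal is achievable.
\end{lem}
\begin{proof}
Let $M$ be larger than all heights $h(\sigma(X))$. Consider a true goal
$(p,k,w)$. If $w=\varepsilon$, then $p\in T_k$ by~\ref{d1}. If
$w\ne\varepsilon$ and $p\in\Delta$, then $p\in\pre wT_k$ by~\ref{d1}, so
\ref{r1} holds. In the remaining cases, $w=rv$ and $\sigma(p)\sub\exists w.D$
for some $D\in\Dmc_k$.

\emph{Case 1: $p=X$ is a variable and $|w|\ge M$.} By
Lemma~\ref{lem:descent}, there is $G\in\Gmc$ with $\sigma(X)\sub\exists w.G$
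and $G\sub D$. Then $G\in T_k$ by~\ref{d1}, and $X\in F_w(\tau(G))$
by~\eqref{eq:tp}. So \ref{r5} holds.

\emph{Case 2: $p=X$ is a variable and $|w|<M$.} The pair $(X,w)$ is permitted
by~\ref{d3}. We show that all goals demanded by~\ref{r6} are true. Let
$\ell(q,X)<\infty$. If $q\in\Delta$, then $q\in(\exists w.D)^\Jmc$, and
$(q,j,w)$ is true for every $j$. Otherwise, let $I$ be an interpolant of least
height for $(q,X)$. Since $\sigma(q)\sub I\sub\exists w.D$, the goal $(q,k,w)$
is true. By Lemma~\ref{lem:descent}, there is $D'\sub D$ with
$I\sub\exists w.D'$ and $h(D')\le\max(0,h(I)-1)$. As $h(I)$ is $0$ or one of
the $h_i$, it follows that $\lev(D')\le\ell^-(q,X)$. By~\ref{d2}, the goal
$(q,\ell^-(q,X),w)$ is true as well. The demanded goal is one of these two.

\emph{Case 3: $p$ is compound.} We construct a finite \emph{chain} of goals
that starts with $(p,k,w)$. Each goal but the last will satisfy \ref{r2},
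\ref{r3}, or~\ref{r4} by reference to the next one. The last will
satisfy~\ref{r1}, or be a true goal whose word is empty or whose point is not
compound. We use induction on $p$, and apply Lemma~\ref{lem:structure}(b) to
$\sigma(p)\sub\exists r.\exists v.D$.
\begin{itemize}
\item If $\sigma(p)\sub G\sub\exists w.D$ with $G\in\Gmc$, then $p\in\tau(G)$
and $G\in\pre wT_k$, so \ref{r1} holds.
\item If $p=C_1\sqcap C_2$ and $\sigma(p)$ directly implies $\exists w.D$, then
some $(C_i,k,w)$ is true, and we continue with this goal.
\item If $p=\exists s.C$ and $\sigma(p)$ directly implies $\exists w.D$, then
$r\leadsto su$ and $\sigma(C)\sub\exists uv.D$ for some word $u$. The
derivation $r\leadsto su$ yields zero or more uses of~\ref{r4} followed by one
use of~\ref{r3}; the RIs with a one-letter left-hand side are absorbed
by~$\unlhd$. This leads to the true goal $(C,k,uv)$, with which we continue.
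\end{itemize}

Now take the given true goal together with all true goals whose word is shorter
than $M$. For each of these finitely many goals that falls under Case~3, add
one chain. The resulting set is finite. It is closed by the above analysis,
since the goals demanded in Case~2 have words shorter than~$M$.
\end{proof}

\begin{lem}\label{lem:complete}
The candidate defined by $\sigma$ is a certificate.
\end{lem}
\begin{proof}
Condition~\ref{c1} is immediate. If $\ell(C,X)=0$, then $h(C,X)=0$, so there is
an interpolant in $\Gmc$; this shows~\ref{c2}. Condition~\ref{c3} holds for all
sets $\tp(D)$, because $\ell(p,X)<\infty$ means $p\models_\sigma\sigma(X)$, and
it is preserved by unions.

For compound $C$, every conjunct of $\sigma(C)^\flat$ belongs to $B(C)$. This
is clear for conjunctions, and follows from~\eqref{eq:tp} for existential
restrictions. Hence Lemma~\ref{lem:structure}(a) gives~\ref{c4}.

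The goals in~\ref{c5} are true by the definition of $F_r$. The goals
in~\ref{c6} are true since $\sigma(Y)\in\Dmc_m$. They are therefore achievable
by Lemma~\ref{lem:true}, and the rest of~\ref{c6} holds since $\sigma$ is a
unifier. Every ground term is the first component of a typed term, because
$\Gmc$ contains $\top$ and all constants. So~\eqref{eq:tp} gives~\ref{c7} with
$K=\sigma(X)$. Finally, \ref{c8} is Lemma~\ref{lem:good}.
\end{proof}

Lemmas~\ref{lem:check}, \ref{lem:sound}, and~\ref{lem:complete} together yield
our main technical result.

\begin{thm}\label{thm:main}
Given an \ELp-ontology $\Omc$, a normalized unification problem $\Gamma$, a
model $\Jmc$ prepared for a base containing the ground subterms of $\Gamma$,
and subsets $E_X$ of its domain, it can be decided in \NExp whether $\Gamma$
has a unifier $\sigma$ w.r.t.\ $\Omc$ with $\sigma(X)^\Jmc=E_X$ for all
variables~$X$.\qed
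\end{thm}

\section{A matching lower bound}\label{sec:hard}

We reduce the following \NExp-complete problem~\cite[Section~6.1]{BGG97}. The
input consists of a finite set of tiles, binary relations $H$ and $V$ on tiles,
and tiles $t_0,\dots,t_{n-1}$ with $n\ge1$. The question is whether the cells
of the $2^n\times2^n$ torus can be tiled so that horizontal neighbors are
related by $H$, vertical neighbors are related by $V$, and the cell $(i,0)$
carries $t_i$ for all $i<n$.

We use the tiles and the bits $0,1$ as role names. A \emph{placement} is a word
$txy$, where $t$ is a tile and $x,y\in\{0,1\}^n$ are coordinates. Two
placements are \emph{compatible} if they do not violate $H$ or $V$, in either
order. Compatibility of $txy$ and $t'x'y'$ is a conjunction of four
implications, such as
\[
x'=x+1\ \text{ and }\ y'=y\quad\Longrightarrow\quad(t,t')\in H,
\]
where addition is modulo $2^n$. This implication holds iff some bit of $x+1$
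differs from the same bit of $x'$, or some bit of $y$ differs from the same bit
of $y'$, or $(t,t')\in H$. Each alternative splits into cases that impose one
condition on each of the two placements, and each such condition is recognized
by an automaton of polynomial size. By multiplying out the four disjunctions,
we write the compatibility relation as $\bigcup_iP_i\times Q_i$, with
polynomially many sets $P_i,Q_i$ of placements given by automata of polynomial
size.

Form a graph whose vertices, called \emph{stations}, are $c_1,\dots,c_4$ and
the \emph{outer} stations $o_0$, $o_1$, $p_i$, $q_i$. Its \emph{tracks} are
labeled by sets of placements:
\begin{itemize}
\item a track from $p_i$ to $q_i$ labeled $P_i$, and a track back labeled
$Q_i$;
\item a loop at $o_j$, labeled by the placements $txy$ that respect the initial
condition and satisfy $x+y\equiv j\pmod 2$;
\item \emph{free} tracks, labeled by all placements, from every outer station
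to $c_1$, from $c_j$ to $c_{j+1}$ for $j\le3$, and from each of $c_2,c_3,c_4$
to every outer station.
\end{itemize}
Replace each track by a layered automaton with new inner vertices, whose paths
between the two stations spell exactly the words in its label. We get a graph
of polynomial size whose arcs are labeled by tiles and bits. Arcs labeled by
tiles start only at stations. We use its vertices as constants.

The ontology $\Omc$ contains the GCI $A\sqsubseteq\exists a.B$ for each arc
from $A$ to $B$ with label $a$. With further role names
$s,s_0,s_1,u_0,\dots,u_{2n}$, it also contains the RIs
\[
s_b\,u_{i+1}\,b\sqsubseteq u_i\quad(i<2n,\ b\in\{0,1\}),\qquad\quad
s\,t\sqsubseteq u_{2n}\quad(t\text{ a tile}).
\]
These RIs are \emph{acyclic}: the role names can be ordered so that, in each
RI, those on the left precede the one on the right. The unification problem
$\Gamma$ consists of
\[
X_0\sqsubseteq^?\exists u_0.Z,\qquad
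\exists s_b.X_{i+1}\sqsubseteq^?X_i\quad(i<2n,\ b\in\{0,1\}),\qquad
\exists s.Z\sqsubseteq^?X_{2n}.
\]
Let $\Gmc$ be the smallest base.

\begin{lem}
If $\Gamma$ has a unifier $\sigma$ w.r.t.\ $\Omc$, then the torus can be tiled.
\end{lem}
\begin{proof}
The graph is a model of $\Omc$ if each constant denotes its own vertex and the
further role names are empty. Every $G\in\Gmc$ is satisfiable in this model, so
$G\nsub\exists u_i.D$ for all $i$ and $D$. By Lemma~\ref{lem:structure}(b),
$\sigma(X_i)\sub\exists u_i.D$ therefore implies
$\sigma(X_{i+1})\sub\exists u_{i+1}b.D$ for both bits $b$. Hence
$\sigma(X_{2n})\sub\exists u_{2n}xy.\sigma(Z)$ for all cells $(x,y)$. One more
application of the lemma gives, for each cell, a placement $w=txy$ with
$\sigma(Z)\sub\exists w.\sigma(Z)$. Let $W$ be the set of the chosen
placements.

Let $v\in W^+$. By Lemma~\ref{lem:loop}, there is $G\in\Gmc$ with
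$G\sub\exists v.G$. We claim that the graph has a closed walk labeled $v$. We
have $G\ne\top$, since an isolated unlabeled element is a model. If $G$ is a
constant, the claim is immediate. If $G=\exists a.B$, add an unlabeled vertex
with a single $a$-arc to $B$. The resulting model shows that $v=av'$, and that
some $v'$-walk leads from $B$ to a vertex with an $a$-arc to $B$. This proves
the claim.

Such a closed walk starts at a station and uses one track for each placement.
Closed walks through some $c_j$ use at least three tracks. Hence each $w\in W$
labels one of the two loops, and so respects the initial condition. For
$w,w'\in W$, the closed walk labeled $ww'$ either runs between some $p_i$ and
$q_i$, or uses one loop twice. In the first case, $w$ and $w'$ are compatible
by construction. In the second case, they are compatible because their cells
have the same parity and are not neighbors. Thus $W$ is a tiling.
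\end{proof}

\begin{lem}
If the torus can be tiled, then $\Gamma$ has a unifier w.r.t.\ $\Omc$.
\end{lem}
\begin{proof}
Let $W$ be the set of placements of a tiling, $\Jmc$ a prepared model, and
$E_Z$ the set of stations. We show that $\{\lk(Z,w,Z)\mid w\in W\}$ is good.
The relation of $\lk(Z,w,Z)$ contains all tracks whose label contains $w$.

The free tracks form a strongly connected graph, which gives~\ref{l1}. They
contain closed walks at $c_1$ of lengths $3$, $4$, and $5$, and hence of every
length at least $3$. So for all large $N$, any two stations are joined by a
walk of exactly $N$ free tracks. By induction on $j$, the set of stations that
reach $c_1$ by exactly $j$ free tracks is winning, which gives~\ref{l2}.
For~\ref{l3}, it now suffices that the relation of each closed path contains a
pair $(G,G)$. For paths of length one, this is provided by $o_0$ or $o_1$; for
length two, by some $p_i$; and for greater lengths, by $c_1$.

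By Theorem~\ref{thm:cyclic}, there is a ground term $C$ with
$C\sub\exists w.C$ for all $w\in W$. Put $\sigma(Z):=C$ and
$\sigma(X_i):=\bigsqcap_{a\in\{0,1\}^i}\exists u_ia.C$. For $a\in\{0,1\}^i$, we
have $\exists s_b.\sigma(X_{i+1})\sub\exists s_bu_{i+1}ba.C\sub\exists u_ia.C$.
For $ta\in W$, we have $\exists s.C\sub\exists sta.C\sub\exists u_{2n}a.C$.
Hence $\sigma$ is a unifier.
\end{proof}

For the upper bound, we normalize the problem, compute a prepared model by
applying Lemma~\ref{lem:prepared} to $\Imc_\Gmc$, guess the sets $E_X$, and use
Theorem~\ref{thm:main}.

\begin{thm}\label{thm:unif}
Unification w.r.t.\ ground \ELp-ontologies is \NExp-complete. Hardness already
holds for ontologies that consist of acyclic role inclusions and GCIs of the
form $A\sqsubseteq\exists r.B$.\qed
\end{thm}

\section{Dismatching}\label{sec:dismatching}

Theorem~\ref{thm:main} gives the following scheme for a dismatching problem.
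Normalize its subsumptions, and take a base that contains all its ground
subterms. Choose a finite model $\Jmc_0$ of $\Omc$, extend it to a prepared
model $\Jmc$, and guess sets $E_X$. Interpreting each variable $X$ by $E_X$,
check that for every dissubsumption $C\not\sqsubseteq^?D$ some element
satisfies $C$ but not $D$. Finally, apply Theorem~\ref{thm:main} to the
subsumptions.

This scheme is sound, since $\Jmc$ is then a countermodel to each
$\sigma(C)\sqsubseteq\sigma(D)$. It is complete whenever $\Jmc$ can be chosen
to contain such counterexamples for some solution~$\sigma$.

\subsection{Left-ground dissubsumptions}

If $G\in\Gmc$ and $G\nsub\sigma(D)$, then by~\ref{m1} the element $G$ satisfies
$G$ but not $\sigma(D)$. Thus every prepared model will do, and we can take one
of polynomial size.

\begin{thm}\label{thm:left}
Solvability of dismatching problems in which all dissubsumptions are
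left-ground is \NExp-complete w.r.t.\ ground \ELp-ontologies.\qed
\end{thm}

\subsection{Regular role inclusions}

Let $L_r$ be the set of words obtained from $r$ by zero or more steps, each of
which replaces a letter $r'$, at any position, by $u$ for some RI
$u\sqsubseteq r'$. The RIs are \emph{regular} if all $L_r$ are regular
languages. This covers role hierarchies and transitive roles. More generally,
automata for the $L_r$ can be computed under the syntactic restriction that
OWL\,2 places on role chains~\cite{HKS06}.

\begin{lem}\label{lem:filtration}
Suppose that the $L_r$ are accepted by nondeterministic automata without
$\varepsilon$-transitions that have $n$ states in total. Then $\Omc$ has a
model $\Jmc_0$ with at most $2^{|\Gmc|(n+1)}$ elements such that $C\nsub G$
implies $C^{\Jmc_0}\not\subseteq G^{\Jmc_0}$, for all ground $C$ and all
$G\in\Gmc$.
\end{lem}
\begin{proof}
For ground $C$, let $\bar C$ consist of all $G\in\Gmc$ with $C\sub G$, and all
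pairs $(q,H)$ with $H\in\Gmc$ such that $C\sub\exists w.H$ for some word $w$
accepted from the state $q$. The sets $\bar C$ form the domain of $\Jmc_0$. Put
$\bar C$ into the constant $A$ iff $A\in\bar C$. Draw an $s$-arc from $\bar C$
to $\bar D$ whenever $C\sub\exists s.D$. Let $r^{\Jmc_0}$ consist of the pairs
joined by a path of arcs with label in $L_r$. Then the RIs hold. The map
$C\mapsto\bar C$ is a homomorphism from the canonical model on all ground
terms, so $C\sub D$ implies $\bar C\in D^{\Jmc_0}$.

We show the converse for $D\in\Gmc$ by induction. The only interesting case is
$D=\exists r.H$. Then a path of arcs with label in $L_r$ leads from $\bar C$ to
an element that contains $H$. Let $q_0,\dots,q_k$ be an accepting run on its
label. The last element contains $(q_k,H)$. By downward induction, the $i$th
element of the path contains $(q_i,H)$: if $C'\sub\exists s.D'$ witnesses an
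arc, there is an $s$-transition from $q_i$ to $q_{i+1}$, and
$(q_{i+1},H)\in\bar{D'}$, then $(q_i,H)\in\bar{C'}$. Hence $C\sub\exists w.H$
for some $w\in L_r$, and so $C\sub\exists r.H$.

It follows that the GCIs hold. If $C\nsub G$, then $\bar C$ satisfies $C$ but
not $G$.
\end{proof}

It therefore suffices to guess a model $\Jmc_0$ within this size bound. That it
is a model of $\Omc$ can be checked in time polynomial in its size and that of
$\Omc$.

\begin{thm}\label{thm:regular}
Dismatching is decidable w.r.t.\ ground \ELp-ontologies with regular role
inclusions, when automata for the languages $L_r$ are part of the input. For
such inputs, the problem is in 2-\NExp.\qed
\end{thm}

\subsection{Undecidability for arbitrary role inclusions}

Regularity cannot simply be dropped. There is a context-free language
$L\subseteq\Theta^+$ for which it is undecidable, given $v\in\Theta^+$, whether
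$v\Theta^*\subseteq L$. To see this, fix a Turing machine that accepts an
undecidable set. The nonempty words that do not encode an accepting computation
form a context-free language $L$~\cite[Section~8.6]{HU79}. If $v$ consists of
an initial configuration and a separator, then $v\Theta^*\not\subseteq L$ iff
the corresponding input is accepted.

Fix an $\varepsilon$-free grammar for $L$ with start symbol $g$. We use its
terminals and nonterminals as role names, together with two new role names $s$
and $u$. Let $\Omc$ consist of the RI $\alpha\sqsubseteq x$ for each production
$x\to\alpha$, the RI $s\sqsubseteq u$, and the RIs $ua\sqsubseteq u$ for
$a\in\Theta$. With a single constant $A$, define
\[
\Gamma_v:=\{\exists s.X\sqsubseteq^?\exists u.A,\quad
\exists v.X\not\sqsubseteq^?\exists g.A\}.
\]

\begin{lem}
$\Gamma_v$ has a solution w.r.t.\ $\Omc$ iff $v\Theta^*\not\subseteq L$.
\end{lem}
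\begin{proof}
Let $\sigma$ be a solution. We apply Lemma~\ref{lem:structure}(b) with the base
$\{\top,A\}$. Neither element of this base is subsumed by $\exists u.A$. Hence
$\sigma(X)\sub\exists w.A$ for some $w$ with $u\leadsto sw$, that is, for some
$w\in\Theta^*$. If $vw$ were in $L$, we would have
$\exists v.\sigma(X)\sub\exists vw.A\sub\exists g.A$. Thus $vw\notin L$.

Conversely, let $w\in\Theta^*$ with $vw=a_1\cdots a_n\notin L$, and put
$\sigma(X):=\exists w.A$. This solves the subsumption. On the domain
$\{0,\dots,n\}$, interpret $A$ as $\{n\}$, and $s$ and $u$ as empty. Interpret
each grammar symbol $x$ as the set of all $(i,j)$ such that $i<j$ and $x$
derives $a_{i+1}\cdots a_j$. This is a model of $\Omc$ in which $0$ satisfies
$\exists vw.A$ but not $\exists g.A$.
\end{proof}

\begin{thm}\label{thm:undec}
There is a fixed ontology, consisting only of role inclusions, w.r.t.\ which
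dismatching is undecidable. This holds already for problems with one variable,
one subsumption, and one dissubsumption, both with ground right-hand sides.\qed
\end{thm}

\section{Related work}\label{sec:related}

To our knowledge, the published decision procedures for unification in \EL with
ontologies require cycle-restricted GCIs, and allow no role axioms beyond
hierarchies and transitivity~\cite{BBM12a,BBM12b}. Unrestricted GCIs have been
treated for two related problems, both of which are \NP-complete. In
matching~\cite{BM14}, every subsumption has a ground side. In hybrid
unification~\cite{BFM13}, solutions may be cyclic definitions with greatest
fixpoint semantics, so that the finiteness question of
Section~\ref{sec:cyclic} does not arise. Lemma~\ref{lem:structure} extends the
structural characterizations of subsumption in~\cite{BBM12a,BBM12b} to role
chains. Rules \ref{r1}--\ref{r3} and~\ref{r6} follow the pattern of the
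goal-oriented algorithms in~\cite{BM10,BBM12a,BBM16}. In~\cite{BBM16}, a
left-ground dissubsumption is eliminated by guessing a witness of polynomial
size; the typed terms in~\ref{c7} serve the same purpose.

The ideas behind Section~\ref{sec:cyclic} come from symbolic dynamics. The
markers in Lemma~\ref{lem:local} are those of Krieger's marker
lemma~\cite{Kri82}. Treating periodic stretches separately goes back to that
paper and to Boyle's extension lemma~\cite{Boy83}, and was used by Salo and
T\"orm\"a~\cite{ST15} to decide the existence of right inverses of block maps.
Van Gool and Marti~\cite{GM23} connected modal unification with the question of
whether a graph receives a homomorphism from a de Bruijn graph, and
\eqref{eq:shift} is a condition of this kind. Together with Sweering, they
answered that question by a condition on sets of vertices and a condition on
cycles (see~\cite{Goo24}), which \ref{l2} and~\ref{l3} resemble.

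Lemma~\ref{lem:pushdown} is a variant of the summary method of
Walukiewicz~\cite{Wal01}. Pushdown games with a bounded stack are studied
in~\cite{CF13}. Reading role inclusions as a grammar, and tracking automaton
states as in Lemma~\ref{lem:filtration}, are standard
techniques~\cite{Dem01,HKS06}.

For logics with all Boolean operators, unification is undecidable in the
presence of the universal modality~\cite{WZ08}, and a recent note of
Pawlowski~\cite{Paw26} shows the same for the basic modal logic~$\mathsf K$. In
\ELp, by contrast, even context-free role axioms leave unification decidable,
and it takes a negative constraint to lose decidability.

\section{Conclusions}\label{sec:conclusions}

Unification w.r.t.\ arbitrary ground \ELp-ontologies is \NExp-complete, although
unifiers are no longer local. Left-ground dissubsumptions can be added at no
cost in complexity. Right-ground ones lead to undecidability in general, but
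can be handled if the role inclusions are regular and automata for them are
available.

We do not know whether the bound in Theorem~\ref{thm:regular} is optimal. Our
lower bound relies on cyclic GCIs, so a smaller complexity is possible for
cycle-restricted ontologies with role chains. Reflexive roles are not covered,
since they invalidate Lemma~\ref{lem:descent}. Finally, our method needs a
countermodel of bounded size for each negative constraint, and thus leaves open
whether dissubsumptions without a ground side are decidable in the presence of
GCIs and regular role chains.

\end{document}
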